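\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}[theorem]{LEMMA}
\newtheorem{remark}[theorem]{REMARK}
\newtheorem{definition}[theorem]{DEFINITION}

\newcommand{\cv}[1]{#1\breve{\ }}
\newcommand{\cp}{\mathbin{\circ}}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\Z}{\mathbb{Z}_2}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\QRA}{\mathsf{QRA}}
\newcommand{\FRA}{\mathsf{FRA}}
\newcommand{\Cm}{\mathfrak{Cm}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sh}{\mathcal{S}}

\title[Equational complexity of qualitative calculi]{Equational complexity of qualitative calculi, from strong to feeble representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Qualitative and feeble representations relax the way in which an algebra of relations has to represent composition, partly in order to make reasoning easier. We ask how easy equational reasoning can become for a class lying anywhere between the strongly representable and the feebly representable algebras. The answer is {\bf co-NEXPTIME}. Every class of feebly representable algebras containing the complex algebras of all the groups $\Z^k$ has a {\bf co-NEXPTIME-hard} equational theory, even for equations in one variable using only join, complement and composition. The bound is attained by the qualitatively representable algebras, by the feebly representable algebras, and by their integral and symmetric subclasses.

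In particular, validity over qualitative representations is not in {\bf co-NP}, contrary to a theorem of Hirsch, Jackson and Kowalski. Their theorem does hold for equations in which no composition occurs inside a complement. We also show that refuting an equation of length $\ell$ takes $2^{\Theta(\ell)}$ points in the worst case, and that validity is undecidable over qualitative representations whose non-empty relations are all serial.
\end{abstract}

\maketitle

\section{Introduction}

A qualitative calculus describes a domain by a limited stock of binary relations. The composition of two of them may fall outside the stock, so it is replaced by their \emph{weak composition}, the least available relation containing it. Take the relations $=,<,>$ and their unions on a chain of three points. The composition of $<$ with itself is a single pair, but the weak composition is the whole of $<$. Thus three points satisfy a law which, for true composition, says that the order is dense.

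Hirsch, Jackson and Kowalski \cite{HJK} distinguish three ways of representing an abstract algebra by relations. The product $a\comp b$ is true composition in a \emph{strong} representation, weak composition in a \emph{qualitative} representation, and just an upper bound for the composition in a \emph{feeble} representation. Many classes of algebras lie between the two extremes. One may require witnesses for some compositions and not for others, or impose a part of the associative law. As far as axiomatisation goes, no such choice helps: none of these classes is finitely axiomatisable \cite[Theorem~19]{HJK}.

We ask the corresponding question about computation. \emph{Among all classes between the strongly and the feebly representable algebras, how easy can the equational theory be?} Studying the two ends does not settle this, since passing to a subclass can make an equational theory either easier or harder.

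We prove that the least possible complexity is {\bf co-NEXPTIME}, and that both qualitative and feeble representations achieve it (Theorems~\ref{thm:main} and~\ref{thm:complete}). A single reduction covers the whole interval. In fact it covers every class of feebly representable algebras that contains the complex algebras of the finite boolean groups $\Z^k$. So it does not help to assume that the identity is an atom, that every relation is symmetric, or that the calculus is invariant under a transitive group. Nor does it help to drop converse and identity from the language, or to allow only one variable.

\subsection{Small and large counterexamples}
Our answer conflicts with \cite[Theorem~16]{HJK}, which states that validity over qualitative representations is {\bf co-NP-complete}. Since ${\bf NP}\neq{\bf NEXPTIME}$, that statement is false. Its proof restricts a counterexample to a linear number of points, keeping one witnessing triangle for each product in the equation. However, a product may contain many atoms, and each needs its own witness. The points kept as witnesses form new pairs, which may lie in new atoms and call for further witnesses.

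A short, elementary argument shows that exponentially many points can be necessary, and exponentially many always suffice (Theorem~\ref{thm:size}). In particular the decidability asserted in \cite{HJK} stands. The linear bound, and with it {\bf co-NP}-completeness, is correct when no composition occurs inside a complement (Theorem~\ref{thm:positive}).

The main difficulty in the general lower bound is the following. Equations that are to be satisfied over a group $G$ can force every element of $G$ to label an edge, but a feeble representation can arrange this with about $\sqrt{|G|}$ points. A computation written on $G$ may then be almost entirely missing from the representation. We therefore use an encoding of computations that tolerates the loss of a small fraction of its cells. We write it on polynomially many quotients of $G$, chosen so that any $\sqrt{|G|}$ points nearly cover one of them.

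\subsection{Historical remarks}
For associative algebras there are undecidability theorems covering whole intervals of classes. Andr\'eka, Givant and N\'emeti \cite{AGN} proved that a variety of relation algebras has an undecidable equational theory if it contains the complex algebras of arbitrarily large finite groups. Maddux \cite{Mad94} proved undecidability in one variable for every class of semi-associative algebras containing the algebra of all relations on a denumerable set. These results do not apply to weak composition, which need not be semi-associative. The variety of all non-associative algebras has a decidable equational theory, by N\'emeti \cite{Nem87}, and our upper bound is a filtration argument of the usual kind.

The lower bound borrows from complexity theory. Using probabilistically checkable proofs to exclude large partial solutions is an idea of Feige et al.\ \cite{FGLSS}, and Zuckerman \cite{Zuc96} used dispersers to widen the resulting gap. Routing networks were used to give such proofs a regular layout by Polishchuk and Spielman \cite{PS94}, among others. Our quotient maps are Trevisan's extractor \cite{Tre01}, whose linearity is essential here. What we add is the means of expressing these devices by equations that remain sound in every feeble representation.

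\subsection{Notation}
Terms are built from $0,1,+,-,1',\cv{}$ and $\comp$, with the usual abbreviations $\cdot$ and $\leq$. Composition binds more tightly than $\cdot$ and $+$. The \emph{length} of an equation is its number of symbols, an occurrence of a variable counting as one. True composition of relations is written $\cp$. A \emph{boolean group} is a group of exponent at most two, and its operation is written $\oplus$. The \emph{density} of $Y\subseteq\Z^m$ is $|Y|/2^m$. Hardness refers to polynomial time many-one reductions. Results of \cite{HJK} are numbered as in the arXiv version.

\section{Background}

A \emph{non-associative algebra} \cite{Mad82} satisfies the axioms for relation algebras, with the possible exception of associativity. That is, it is a boolean algebra with normal, additive operators $\cv{}$ and $\comp$, where $1'$ is a two-sided unit, converse is an involution reversing products, and the Peircean law $a\comp b\cdot\cv{c}=0\iff b\comp c\cdot\cv{a}=0$ holds. It is \emph{symmetric} if $\cv a=a$ for all $a$, and \emph{integral} if products of non-zero elements are non-zero. The next definition is from \cite{HJK}; see also \cite{AJKK}.

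\begin{definition}
A \emph{feeble representation} of a non-associative algebra $\A$ on a base $D$ is an injective boolean homomorphism $\phi:\A\to\wp(D\times D)$ that preserves identity and converse and satisfies
\[(a\comp b)^\phi\supseteq a^\phi\cp b^\phi\qquad(a,b\in\A).\]
It is \emph{qualitative} if $a\comp b$ is always the least $c\in\A$ with $c^\phi\supseteq a^\phi\cp b^\phi$, and \emph{strong} if the displayed inclusion is always an equality. We write $\FRA$ and $\QRA$ for the classes of algebras having feeble and qualitative representations, respectively.
\end{definition}

A feeble representation is qualitative if and only if $a^\phi\cp b^\phi$ meets $c^\phi$ whenever $a\comp b\cdot c\neq0$ \cite[Lemma~3]{HJK}. A \emph{herd} on $D$ is a boolean subalgebra of $\wp(D\times D)$ that contains the identity and is closed under converse. Every finite herd, equipped with weak composition, belongs to $\QRA$.

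The \emph{complex algebra} $\Cm(G)$ of a group $G$ consists of all subsets of $G$, with elementwise product and inverse. It is integral, its identity is an atom, and $X\mapsto\{(g,gx):g\in G,\ x\in X\}$ is a strong representation. If $G$ is boolean then $\Cm(G)$ is also symmetric and commutative.

By a \emph{system} we mean a finite set $\Delta$ of inequalities $s_i\leq t_i$ between terms. Put $\delta=\sum_i s_i\cdot -t_i$ and let $\ep(\Delta)$ be the equation $(1\comp\delta)\comp1=1$.

\begin{lemma}\label{lem:system}
Let $\A\in\FRA$. The equation $\ep(\Delta)$ fails in $\A$ if and only if $\A$ is non-trivial and $\Delta$ has a solution in $\A$.
\end{lemma}
\begin{proof}
Let $\phi$ be a feeble representation on $D$. Under a solution we have $\delta=0$, so $(1\comp\delta)\comp1=0$. Under any other assignment $\delta^\phi\neq\varnothing$, so $((1\comp\delta)\comp1)^\phi$ contains $1^\phi\cp\delta^\phi\cp1^\phi=D\times D$.
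\end{proof}

\section{The size of a counterexample}

Call a class \emph{standard} if it is obtained from $\QRA$ or $\FRA$ by imposing some, or none, of these four properties: the identity is an atom (as in the calculi of \cite{LR04}); integrality; symmetry; commutativity. Every standard class contains all the algebras $\Cm(\Z^k)$.

\begin{lemma}\label{lem:filter}
Suppose an equation of length $\ell$ fails in $\A\in\FRA$. Then it fails in an algebra $\B$ with at most $2^{2\ell+1}$ atoms that has a feeble representation on at most $3\cdot2^{6\ell+3}$ points. If $\A\in\QRA$ then this representation can be taken to be qualitative. Each of the four properties above passes from $\A$ to $\B$.
\end{lemma}
\begin{proof}
Fix a falsifying assignment and a representation $\phi$ of $\A$. Let $B$ be the boolean subalgebra generated by $1'$, the values of the subterms of the equation, and their converses. It is closed under converse and has at most $2^{2\ell+1}$ atoms. For $a,b\in B$ let $a\odot b$ be the least element of $B$ above $a\comp b$. Thus
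\[c\geq a\odot b\iff c\geq a\comp b\qquad(a,b,c\in B).\]
Replacing $c$ by $-c$ gives $(a\odot b)\cdot c=0\iff a\comp b\cdot c=0$. These equivalences transfer normality, additivity, the unit and converse laws and the Peircean law to the algebra $\B$ with universe $B$ and product $\odot$. They also transfer integrality and commutativity, and the other two properties are plainly inherited. Finally, they show that $\phi$ restricts to a feeble representation of $\B$, which is qualitative if $\phi$ is.

Since $a\odot b=a\comp b$ whenever $a\comp b\in B$, every subterm keeps its value, so the equation fails in $\B$.

Now shrink the base, as in \cite[Lemma~12]{HJK}. For each triple $(a,b,c)$ of atoms of $\B$ such that $a^\phi\cp b^\phi$ meets $c^\phi$, keep three points, not necessarily distinct, that witness this. Every atom occurs in such a triple, so the restriction to these points is injective. It is therefore a feeble representation. It realises the same triples of atoms as $\phi$, so it is qualitative if $\phi$ is.
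\end{proof}

For the lower bound write $x^{(1)}=x$ and $x^{(0)}=-x$. Let $\Delta_n$ be the following system in the variables $x_1,\dots,x_n,z_1,\dots,z_n$, where $z_0$ stands for $1$, \ $1\leq i\leq n$ and $a,b\in\Z$:
\begin{align}
x_i^{(a)}\comp x_i^{(b)}&\leq x_i^{(a\oplus b)},\label{eq:parity}\\
z_i&\leq z_{i-1}\cdot-x_i,\label{eq:z}\\
1&\leq 1\comp(z_{i-1}\cdot x_i).\label{eq:step}
\end{align}
Its total length is $O(n)$. It has a solution in $\Cm(\Z^n)$, which we call the \emph{coordinate solution}:
\[x_i=\{g:g_i=1\},\qquad z_i=\{g:g_1=\dots=g_i=0\}.\]

\begin{lemma}\label{lem:count}
Let $\phi$ be a feeble representation of a non-trivial algebra $\A$ on $D$, and fix a solution of $\Delta_n$ in $\A$ and a point $o\in D$. Define $\lambda(u,v)\in\Z^n$ by $\lambda(u,v)_i=1\iff(u,v)\in x_i^\phi$, and put $\lambda(u)=\lambda(o,u)$. Then
\[\lambda(u,v)=\lambda(u)\oplus\lambda(v)\qquad(u,v\in D),\]
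and the set $\{\lambda(u):u\in D\}$ has at least $2^{n/2}$ elements.
\end{lemma}
\begin{proof}
Applying \eqref{eq:parity} to the points $o,u,v$ gives $\lambda(v)=\lambda(u)\oplus\lambda(u,v)$, which is the first claim.

For $0\leq i\leq n$ and $g\in\Z^i$ let $c_g=x_1^{(g_1)}\cdots x_i^{(g_i)}$. For fixed $i$ these elements are pairwise disjoint with sum $1$, and $c_g\comp c_h\leq c_{g\oplus h}$ by \eqref{eq:parity}. We show by induction on $i$ that none of them is zero. For $i=0$ this is non-triviality.

Let $i>0$ and $e=(0,\dots,0,1)\in\Z^i$. By \eqref{eq:z} we have $z_{i-1}\cdot x_i\leq c_e$, so \eqref{eq:step} gives $1=\sum_{h\in\Z^i}c_h\comp c_e$. Only the summand with $h=g\oplus e$ can meet $c_g$. Hence
\[c_g\leq c_{g\oplus e}\comp c_e\qquad(g\in\Z^i).\]
So if one of $c_g,c_{g\oplus e}$ is zero then both are. But their sum is $c_{(g_1,\dots,g_{i-1})}$, which is non-zero by induction.

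As $\phi$ is injective, every $g\in\Z^n$ equals $\lambda(u)\oplus\lambda(v)$ for some $u,v\in D$. The second claim follows.
\end{proof}

\begin{theorem}\label{thm:size}
There are constants $c,C>0$ such that the following hold for all sufficiently large $\ell$.
\begin{enumerate}
\item An equation of length at most $\ell$ that fails in $\QRA$ \textup(or in $\FRA$\textup) fails in an algebra with a qualitative \textup(respectively, feeble\textup) representation on at most $2^{C\ell}$ points.
\item Some equation of length at most $\ell$ fails in a finite, strongly representable algebra, but holds in every algebra with a feeble representation on fewer than $2^{c\ell}$ points.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part is Lemma~\ref{lem:filter}. For the second, $\ep(\Delta_n)$ has length $O(n)$ and fails in $\Cm(\Z^n)$. By Lemmas~\ref{lem:system} and~\ref{lem:count}, it holds in every algebra with a feeble representation on fewer than $2^{n/2}$ points.
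\end{proof}

\begin{remark}\label{rem:root}
The square root in Lemma~\ref{lem:count} cannot be avoided. Let $n$ be even and let $X$ be the union of two complementary subgroups of $\Z^n$ of order $2^{n/2}$. Every group element is the sum of two members of $X$, so the strong representation of $\Cm(\Z^n)$ restricts to a feeble representation on $X$.
\end{remark}

In forming $\ep(\Delta_n)$ we complement the products in \eqref{eq:step}. Without such complements, small counterexamples do exist. Call a term \emph{positive} if it is built from composition-free terms, which may contain complements, by $+$, $\cdot$, $\cv{}$ and $\comp$. Here $\cdot$ is treated as a basic operation.

\begin{theorem}\label{thm:positive}
If an equation between positive terms has $k$ occurrences of composition and fails in $\QRA$, then it fails in a herd on at most $3k+2$ points. The validity of such equations over $\QRA$ is {\bf co-NP-complete}.
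\end{theorem}
\begin{proof}
By Lemma~\ref{lem:filter} we may fix a falsifying assignment in a finite herd $\Sh$ on a base $D$. For $W\subseteq D$ and $a\in\Sh$ let $a|_W=a\cap(W\times W)$. These relations form a herd $\Sh_W$. Write $t^{\Sh}$ for the value of a term $t$ in $\Sh$, and $t^W$ for its value in $\Sh_W$ under the restricted assignment. Restriction preserves every operation except perhaps composition, and $a|_W\comp b|_W\subseteq(a\comp b)|_W$. Hence $t^W\subseteq t^{\Sh}|_W$ for positive $t$, with equality if $t$ is composition-free.

Let $s$ be positive with $j$ occurrences of composition, and let $a\subseteq s^{\Sh}$ be an atom. We claim that there is a set $W_0$ of at most $3j$ points such that $a|_W\subseteq s^W$ for all $W\supseteq W_0$. For composition-free $s$ take $W_0=\varnothing$. The inductive steps for $+$, $\cdot$ and $\cv{}$ are immediate. If $s=p\comp q$, there are atoms $b\subseteq p^{\Sh}$, $c\subseteq q^{\Sh}$ and points with $(u,v)\in b$, $(v,w)\in c$, $(u,w)\in a$. Let $W_0$ consist of $u,v,w$ and the sets given inductively for $(p,b)$ and $(q,c)$. For $W\supseteq W_0$, the atom $a|_W$ of $\Sh_W$ meets $b|_W\cp c|_W$. So $a|_W\subseteq b|_W\comp c|_W\subseteq s^W$, proving the claim.

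Name the two sides of the equation $s,t$ so that some atom $a$ lies below $s^{\Sh}$ and is disjoint from $t^{\Sh}$. Let $W$ consist of $W_0$ and the two points of a pair in $a$. Then $a|_W$ is non-empty, contained in $s^W$ and disjoint from $t^W$.

A herd on $3k+2$ points has at most $(3k+2)^2$ atoms, so a counterexample can be guessed and checked in polynomial time. Hardness already holds for boolean equations.
\end{proof}

\section{Constraints on the cube}

The inequality $p\comp d\leq q$ constrains the three sides of a triangle. If one vertex is the point $o$ of Lemma~\ref{lem:count}, then two sides describe the other two vertices, and the third side describes their difference. This suggests the following kind of constraint problem.

\begin{definition}
A \emph{cube problem} of dimension $m$ and width $r$ is a finite list of triples $(p,d,q)$ of propositional formulas, where $p,q$ have $m+r$ variables and $d$ has $m$ variables. A \emph{solution on} $Y\subseteq\Z^m$ is a map $f:Y\to\Z^r$ such that
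\[p(g,f(g))\ \wedge\ d(g\oplus h)\ \Rightarrow\ q(h,f(h))\]
for each triple in the list and all $g,h\in Y$, not necessarily distinct.
\end{definition}

Two kinds of requirement can be expressed with polynomial overhead.
\begin{itemize}
\item \emph{A given boolean circuit accepts $(g,f(g))$, for every $g\in Y$.} Add a bit to $f(g)$ for each gate. Use the triple $(\top,\top,q)$, where $q$ says that the gates are computed correctly and the output is $1$.
\item \emph{If $p(g,f(g))$ and $d(g\oplus h)$, then bit $i$ of $f(g)$ equals bit $j$ of $f(h)$.} Use two triples, one for each value of the former bit.
\end{itemize}

We need two known results.

\smallskip
\noindent\emph{Probabilistic verification} (Babai, Fortnow and Lund \cite{BFL}; see also \cite[Chapter~11]{AB}). For each $L\in{\bf NEXPTIME}$ there is a probabilistic polynomial time oracle machine $V$ with the following property. If $w\in L$, some oracle makes $V$ accept $w$ with probability $1$. If $w\notin L$, every oracle makes $V$ accept $w$ with probability at most $1/2$.

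\smallskip
\noindent\emph{Routing} (Bene\v{s} \cite{Ben65}). Every permutation of $\Z^m$ is a composite $\sigma_1\sigma_2\cdots\sigma_{2m-1}$ of permutations, applied from right to left, where $\sigma_t$ changes no coordinate other than coordinate $\min(t,2m-t)$.

\begin{lemma}\label{lem:gap}
Let $L\in{\bf NEXPTIME}$. From a word $w$ one can compute in polynomial time a cube problem $\Phi_w$, of dimension $m$ say, and a positive integer $K$ in unary, such that
\begin{enumerate}
\item if $w\in L$ then $\Phi_w$ has a solution on $\Z^m$,
\item if $\Phi_w$ has a solution on a set of density at least $1-1/K$ then $w\in L$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first make each query of the verifier uniformly distributed, by the standard method of random lines \cite{BF90}. By padding queries and remembering answers, we may assume that on input $w$ the machine $V$ asks at most $s$ queries, where $s\geq1$, that they all lie in $\{0,1\}^k$, and that none is repeated. Let $F$ be the smallest field of characteristic two with at least $k+2$ elements, and fix distinct non-zero $\theta_0,\dots,\theta_k\in F$.

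The new verifier $U$ has an oracle $\Pi:F^k\to F$. Its random string consists of that of $V$ together with $\beta_1,\dots,\beta_s\in F^k$. It simulates $V$. When $V$ asks its $j$th query $\alpha_j$, the machine $U$ reads $\Pi(\alpha_j+\theta_i\beta_j)$ for $i=0,\dots,k$. It finds the polynomial of degree at most $k$ taking these values at the $\theta_i$. It answers $1$ if the constant term is $1$, and $0$ otherwise. If $V$ halts early, $U$ performs the remaining rounds with $\alpha_j=0$ and ignores the results.

If $w\in L$, let $\Pi$ be the multilinear extension of an oracle that always convinces $V$. Its restriction to any line has degree at most $k$, so $U$ always accepts.

If $w\notin L$, let $\Pi$ be arbitrary. Choose independently a uniform direction $\beta_\alpha$ for every $\alpha\in\{0,1\}^k$, and decode a bit at $\alpha$ along $\beta_\alpha$ as above. This defines a random oracle for $V$. Since no query is repeated, the run of $V$ with this oracle has the same distribution as the simulated run. So $U$ accepts with probability at most $1/2$.

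For every $\Pi$, the direction $\beta_j$ is independent of $\alpha_j$. Hence each of the $Q=s(k+1)$ queries of $U$ is uniformly distributed over $F^k$.

\medskip
Let $\Z^m$ be the set of random strings of $U$. Identify $F^k$ with $\Z^a$, so $a\leq m$, and let $\ad(g)\in F^k$ be the first $a$ bits of $g\in\Z^m$. Put $T=2m-1$, and for $1\leq t\leq T$ let $e_t$ be the unit vector in coordinate $\min(t,2m-t)$. A \emph{packet} is a member of $F^k\times F$, consisting of an address and a value.

Apart from bits for gates, $f(g)$ consists of a value $v(g)\in F$ and, for each $1\leq i\leq Q$, packets $P_{i,0}(g),\dots,P_{i,T}(g)$ and bits $b_{i,1}(g),\dots,b_{i,T}(g)$. The problem $\Phi_w$ expresses the following requirements, for all $i$ and all $1\leq t\leq T$.
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item\label{r:oracle} If $\ad(g\oplus h)=0$ then $v(g)=v(h)$.
\item\label{r:start} $P_{i,0}(g)=(\ad(g),v(g))$.
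\item\label{r:stay} If $b_{i,t}(g)=0$ then $P_{i,t}(g)=P_{i,t-1}(g)$.
\item\label{r:swap} If $g\oplus h=e_t$ then $b_{i,t}(g)=b_{i,t}(h)$, and if also $b_{i,t}(g)=1$ then $P_{i,t}(g)=P_{i,t-1}(h)$.
\item\label{r:accept} When $U$ runs with random string $g$ and is given the values of the packets $P_{1,T}(g),\dots,P_{Q,T}(g)$ as successive answers, it asks exactly their addresses, in order, and accepts.
\end{enumerate}
Each is a conjunction of polynomially many requirements of the two kinds described above. Let $K=5mQ$.

Suppose $w\in L$, and let $\Pi$ always convince $U$. Put $v(g)=\Pi(\ad(g))$ and define $P_{i,0}$ by \eqref{r:start}. Fix $i$. The map sending $g$ to the $i$th query on $g$ has all fibres of size $2^{m-a}$, and so does $\ad$. Hence there is a permutation $\sigma$ of $\Z^m$ such that the $i$th query on $g$ is $\ad(\sigma g)$. Factor it as $\sigma_1\cdots\sigma_T$ by the routing theorem. Let $P_{i,t}(g)=P_{i,t-1}(\sigma_tg)$, and let $b_{i,t}(g)=1$ just when $\sigma_tg\neq g$. Then $P_{i,T}(g)=P_{i,0}(\sigma g)$, and all the requirements hold on $\Z^m$.

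Conversely, take a solution on a set $Y$ of density at least $1-1/K$. By \eqref{r:oracle} there is an oracle $\Pi$ with $v(g)=\Pi(\ad(g))$ for all $g\in Y$. Let $\sigma_{i,t}$ be the permutation of $\Z^m$ that swaps the members of a pair $\{g,g\oplus e_t\}$ if at least one of them lies in $Y$ and has $b_{i,t}=1$, and fixes them otherwise. By \eqref{r:swap}, a point $g\in Y$ is moved just when $b_{i,t}(g)=1$. So by \eqref{r:stay} and \eqref{r:swap},
\[P_{i,t}(g)=P_{i,t-1}(\sigma_{i,t}g)\quad\text{whenever } g,\ \sigma_{i,t}g\in Y.\]
Given $g\in\Z^m$, define $g_{i,T}=g$ and $g_{i,t-1}=\sigma_{i,t}g_{i,t}$. Call $g$ \emph{safe} if all $2mQ$ points $g_{i,t}$ lie in $Y$. Each map $g\mapsto g_{i,t}$ is a permutation, so the safe points have density at least $1-2mQ/K=3/5$.

For safe $g$ we have $P_{i,T}(g)=P_{i,0}(g_{i,0})$, which has the form $(\alpha,\Pi(\alpha))$ by \eqref{r:start}. Thus the run described in \eqref{r:accept} is the actual run of $U$ with oracle $\Pi$ and random string $g$. So $U$ accepts with probability at least $3/5$, and $w\in L$.
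\end{proof}

Lemma~\ref{lem:gap} needs nearly all of the cube, whereas Lemma~\ref{lem:count} supplies only the square root of the number of its points. The next lemma bridges the difference. It is a special case of Trevisan's construction \cite{Tre01}, using the designs of \cite{NW94} and a code from \cite{AGHP}. We include the proof, because we need linear maps and inverse polynomial error.

\begin{lemma}\label{lem:maps}
Given $m$ and $K$ in unary, one can compute in polynomial time an integer $n$ and the matrices of linear maps $\pi_1,\dots,\pi_J:\Z^n\to\Z^m$ with the following property. For every $X\subseteq\Z^n$ with $|X|\geq2^{n/2}$, some $\pi_j(X)$ has density at least $1-1/K$.
\end{lemma}
\begin{proof}
Let $M=2^t$ be least such that $t\geq8$ and $M\geq m,K$. Projecting onto $m$ coordinates does not decrease density, so we may assume $m=K=M$. Put $n=M^3$, $k=14t$ and $c=2^{15}$.

Identify the field $F$ of order $M^7$ with the vector space $\Z^{7t}$, and $F\times F$ with $\Z^k$. Regard $x\in\Z^n$ as a polynomial over $\Z$ of degree less than $n$. For $(a,b)\in\Z^k$ let $C_x(a,b)\in\Z$ be the dot product of $x(a)$ and $b$. This is linear in $x$. Let $f_x=(-1)^{C_x}$. Averaging over $\Z^k$, for $x\neq x'$ we have
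\begin{equation}\label{eq:bias}
\Ex[f_xf_{x'}]=\Pr_a\,[(x\oplus x')(a)=0]\leq n/M^7=M^{-4}.
\end{equation}

Among the words of length $k$ over $c$ letters, the proportion agreeing with a given word in at least $t$ places is at most $2^kc^{-t}=1/M$. So we can choose greedily $M$ words, any two of which agree in fewer than $t$ places. Their graphs are $k$-element subsets $S_1,\dots,S_M$ of a set of size $ck$, with $|S_i\cap S_j|<t$ for $i\neq j$. For $y\in\Z^{ck}$ let $y_i\in\Z^k$ be its restriction to $S_i$, and define
\[\pi_y(x)=(C_x(y_1),\dots,C_x(y_M)).\]
These are our maps. Both $c^k$ and $J=2^{ck}$ are fixed powers of $M$, so the construction takes polynomial time.

Suppose every $\pi_y(X)$ has density less than $1-1/M$. We bound $|X|$. Fix $x\in X$. For uniform $y\in\Z^{ck}$ and $u\in\Z^M$, let $p_i$ be the probability that
\[(C_x(y_1),\dots,C_x(y_i),u_{i+1},\dots,u_M)\in\pi_y(X).\]
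Then $p_0<1-1/M$ and $p_M=1$, so $p_i-p_{i-1}>M^{-2}$ for some $i$. By averaging, we can fix $u_{i+1},\dots,u_M$ and the bits of $y$ outside $S_i$ so that the conditional probabilities still differ by more than $M^{-2}$. Now $y$ is determined by $v=y_i$. Let $\chi(v,b)$ be $1$ if
\[(C_x(y_1),\dots,C_x(y_{i-1}),b,u_{i+1},\dots,u_M)\in\pi_y(X)\]
and $0$ otherwise, and put $h_x(v)=\chi(v,0)-\chi(v,1)$. The difference of the conditional probabilities is
\[\Ex_v\Bigl[\chi(v,C_x(v))-\tfrac12\bigl(\chi(v,0)+\chi(v,1)\bigr)\Bigr]=\tfrac12\,\Ex[f_xh_x].\]
Thus $|h_x|\leq1$ and $\Ex[f_xh_x]>2M^{-2}$.

Given $X$, the function $h_x$ is determined by $i$, the fixed bits of $y$ and $u$, and the functions $v\mapsto C_x(y_j)$ for $j<i$. Each of the latter depends only on the bits in $S_i\cap S_j$, so there are at most $2^M$ possibilities for it. Hence, as $x$ varies, there are at most $M\cdot2^{ck+M^2}$ different functions $h_x$.

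Suppose $N\geq1$ members of $X$ yield the same function $h$. Summing over them, the Cauchy--Schwarz inequality and \eqref{eq:bias} give
\[4M^{-4}N^2<\Bigl(\Ex\bigl[h\textstyle\sum f_x\bigr]\Bigr)^2\leq\Ex\Bigl[\bigl(\sum f_x\bigr)^2\Bigr]\leq N+M^{-4}N^2,\]
so $N<M^4$. Therefore
\[\log_2|X|\leq5t+ck+M^2\leq2^{19}t+M^2<M^3/2,\]
where the last step uses $t\geq8$. So $|X|<2^{n/2}$.
\end{proof}

\section{Equations in one variable}

Several subsets of a boolean group can be stored in one subset of a larger boolean group, and recovered by short terms.

\begin{lemma}\label{lem:one}
For each $r\geq1$ there are a finite boolean group $H$ and terms $\tau_1(x),\dots,\tau_r(x)$ in $+$, $-$ and $\comp$, computable in time polynomial in $r$, with the following property. For any boolean group $G$ and any $X_1,\dots,X_r\subseteq G$ there is $Z\subseteq G\times H$ such that $\tau_i(Z)=X_i\times H$ in $\Cm(G\times H)$, for all $i$.
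\end{lemma}
\begin{proof}
Put $X_0=\{0\}$. For $0\leq i\leq r$ let $k_i=2(r+1+i)$, and let $N=k_r$. Let $V=(\Z^2)^N$ and $H=V\times\Z$. The \emph{weight} of a member of $V$ is the number of its $N$ entries that are non-zero. Let $S_k$ be the set of vectors of weight $k$.

Fix a non-zero element of $\Z^2$, and let $p_i\in V$ have this element in its first $k_i$ entries and zero in the rest. The sum of two members of $\{0,p_0,\dots,p_r\}$ has weight $k_i$ if they are $0$ and $p_i$. In all other cases its weight is even and at most $2r<k_0$. Let $Z=M\cup R$, where
\[M=\{0\}\times S_1\times\{0\},\qquad
R=\bigl(G\times\{0\}\times\{1\}\bigr)\cup\bigcup_{i=0}^r\bigl(X_i\times\{p_i\}\times\{1\}\bigr).\]

Each non-zero element of $\Z^2$ is the sum of the other two, so $M\subseteq M\comp M$. By its last coordinate, a member of $R\cap(Z\comp Z)$ would belong to $M\comp R$. This would give two members of $\{0,p_0,\dots,p_r\}$ whose sum has weight $1$, which is impossible. So at $x=Z$ the terms
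\[\mu=x\cdot(x\comp x),\qquad\rho=x\cdot-(x\comp x)\]
have values $M$ and $R$.

For $k\geq2$ the $k$-fold product $\mu^k$, bracketed to the left, has value $\{0\}\times(S_0\cup\dots\cup S_k)\times\{0\}$. Hence $\eta_i=\mu^{k_i}\cdot-\mu^{k_i-1}$ has value $\{0\}\times S_{k_i}\times\{0\}$. By the choice of the $p_i$, the term $\rho\cdot(\rho\comp\eta_i)$ has value $X_i\times\{0,p_i\}\times\{1\}$. Therefore
\[\xi_i=\bigl(\rho\cdot(\rho\comp\eta_i)\bigr)\comp\mu^N\]
has value $X_i\times V\times\{1\}$. As $X_0=\{0\}$, the term $\tau_i=\xi_i+\xi_i\comp\xi_0$ has value $X_i\times H$.
\end{proof}

\section{Complexity}

\begin{theorem}\label{thm:main}
Let $L\in{\bf NEXPTIME}$. From a word $w$ one can compute in polynomial time an equation $\ep_w$, in one variable and the operations $+$, $-$ and $\comp$, such that
\begin{enumerate}
\item if $w\in L$ then $\ep_w$ fails in $\Cm(\Z^k)$ for some $k$,
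\item if $w\notin L$ then $\ep_w$ holds in every feebly representable algebra.
\end{enumerate}
Hence, for every class $\mathcal K\subseteq\FRA$ containing all the algebras $\Cm(\Z^k)$, the validity of such equations over $\mathcal K$ is {\bf co-NEXPTIME-hard}.
\end{theorem}
\begin{proof}
Take $\Phi_w$ and $K$ from Lemma~\ref{lem:gap}, where $\Phi_w$ has dimension $m$ and width $r$. Take $n$ and $\pi_1,\dots,\pi_J$ from Lemma~\ref{lem:maps}. We use the variables of $\Delta_n$ and further variables $y_{j,i}$, for $1\leq j\leq J$ and $1\leq i\leq r$.

Each coordinate of $\pi_j$ is the parity of some of its $n$ inputs. A balanced tree of exclusive disjunctions expresses it by a boolean term in $x_1,\dots,x_n$ of length $O(n^2)$. For a formula $p$ of $\Phi_w$, let $p^{[j]}$ be the boolean term obtained by substituting these terms for its first $m$ variables, and $y_{j,1},\dots,y_{j,r}$ for the remaining ones, if there are any. Define
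\[\Gamma_w=\Delta_n\cup\bigl\{\,p^{[j]}\comp d^{[j]}\leq q^{[j]}\ :\ (p,d,q)\in\Phi_w,\ 1\leq j\leq J\,\bigr\}.\]
This system is computable in polynomial time, and uses neither identity nor converse.

Suppose $w\in L$, and let $f$ solve $\Phi_w$ on $\Z^m$. Extend the coordinate solution of $\Delta_n$ in $\Cm(\Z^n)$ by
\[y_{j,i}=\{g\in\Z^n:f(\pi_jg)_i=1\}.\]
Let $g\in p^{[j]}$, $g'\in d^{[j]}$ and $h=g\oplus g'$. Then $p(\pi_jg,f(\pi_jg))$ holds, and so does $d(\pi_jg\oplus\pi_jh)$, by linearity. Hence $q(\pi_jh,f(\pi_jh))$ holds, that is, $h\in q^{[j]}$. So $\Gamma_w$ has a solution in $\Cm(\Z^n)$.

Conversely, suppose $\Gamma_w$ has a solution in a non-trivial algebra with a feeble representation $\phi$ on $D$. Take $o$ and $\lambda$ as in Lemma~\ref{lem:count}. By that lemma and Lemma~\ref{lem:maps}, there is $j$ such that
\[Y=\{\pi_j\lambda(u):u\in D\}\]
has density at least $1-1/K$. For each $g\in Y$ choose $u_g\in D$ with $\pi_j\lambda(u_g)=g$, and define $f:Y\to\Z^r$ by
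\[f(g)_i=1\iff(o,u_g)\in y_{j,i}^\phi.\]
Let $(p,d,q)\in\Phi_w$ and $g,h\in Y$, and assume $p(g,f(g))$ and $d(g\oplus h)$. As $\phi$ preserves the boolean operations, $(o,u_g)\in(p^{[j]})^\phi$. As $\pi_j\lambda(u_g,u_h)=g\oplus h$, we also have $(u_g,u_h)\in(d^{[j]})^\phi$. Therefore
\[(o,u_h)\in(p^{[j]}\comp d^{[j]})^\phi\subseteq(q^{[j]})^\phi,\]
which means that $q(h,f(h))$ holds. So $f$ is a solution on $Y$, and $w\in L$ by Lemma~\ref{lem:gap}.

It remains to reduce the number of variables. Apply Lemma~\ref{lem:one} with one term $\tau_i(x)$ for each variable of $\Gamma_w$, and substitute these terms to obtain a system $\Gamma'_w$. Let $\ep_w$ be $\ep(\Gamma'_w)$, with $1$ written as $x+-x$ and $0$ as its complement.

The map $X\mapsto X\times H$ from $\Cm(\Z^n)$ to $\Cm(\Z^n\times H)$ preserves $+$, $-$ and $\comp$. So if $w\in L$ then $\Gamma'_w$ has a solution in $\Cm(\Z^n\times H)$, and $\ep_w$ fails there by Lemma~\ref{lem:system}. If $\ep_w$ fails in any $\A\in\FRA$, then $\A$ is non-trivial and $\Gamma'_w$ has a solution in it. The values of the $\tau_i$ then solve $\Gamma_w$ in $\A$, so $w\in L$.
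\end{proof}

\begin{theorem}\label{thm:complete}
The equational theory of each standard class, in particular of $\QRA$ and of $\FRA$, is {\bf co-NEXPTIME-complete}. So is its restriction to equations in one variable and the operations $+$, $-$ and $\comp$. None of these problems is in {\bf co-NP}.
\end{theorem}
\begin{proof}
Hardness is Theorem~\ref{thm:main}. To recognise an invalid equation, guess a finite algebra and a representation within the bounds of Lemma~\ref{lem:filter}. The algebra is given by its operations on atoms, and the representation by an atom for each pair of points. Guess also a set of atoms for each variable. By additivity, the axioms, the conditions on the representation and the four optional properties can all be checked on atoms. These checks, and the evaluation of the equation, take time polynomial in the size of the guess and the length of the equation. So invalidity is in {\bf NEXPTIME}.

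Membership of {\bf co-NP} would give ${\bf NP}={\bf NEXPTIME}$, contradicting the non-deterministic time hierarchy theorem \cite{SFM}.
\end{proof}

The upper bound does not extend to every natural class of calculi. A representation is \emph{serial} if every non-zero element is represented by a relation whose domain is the whole base. This condition was considered in \cite{LR04}. In \cite[Lemma~7]{HJK} it is weakened to the condition that any two such domains overlap, which for qualitative representations is equivalent to integrality. By Theorem~\ref{thm:complete} the weaker condition gives a decidable theory. The stronger one does not, by a familiar reduction from the word problem for groups.

\begin{theorem}\label{thm:serial}
The class of algebras having a serial qualitative representation has an undecidable equational theory.
\end{theorem}
\begin{proof}
By the Novikov--Boone theorem \cite[Chapter~12]{Rot} there is a finitely presented group $G$ with undecidable word problem. Given a word $w$, add generators for the identity, for inverses, and for the prefixes of $w$ and of the relators. This effectively yields a presentation of $G$ with generators $g_1,\dots,g_k$, in which every relation has the form $g_ig_j=g_l$ and $g_1$ represents $w$. Let $\Delta$ consist of
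\[\cv{x_i}\comp x_i\leq1',\qquad 1'\leq x_i\comp\cv{x_i}\leq1'\qquad(1\leq i\leq k),\]
the inequality $x_i\comp x_j\leq x_l$ for each relation, and $1'\leq(x_1\cdot-1')\comp1$.

If $w\neq1$ in $G$, then $x_i=\{g_i\}$ solves $\Delta$ in $\Cm(G)$, which has a serial strong representation.

Conversely, take a solution in a non-trivial algebra with a serial qualitative representation $\phi$. Each $x_i$ is non-zero, so $x_i^\phi$ and its converse are total, and both are functional. Thus $x_i^\phi$ is a permutation. An inclusion between permutations is an equality, so $g_i\mapsto x_i^\phi$ defines a right action of $G$. The last inequality shows that $x_1^\phi$ is not the identity, so $w\neq1$ in $G$.

By Lemma~\ref{lem:system}, $\ep(\Delta)$ is valid over the class just when $w=1$ in $G$.
\end{proof}

\section{Conclusion}

Equations over qualitative representations are much harder than had been thought, yet no class between the strongly and the feebly representable algebras does better. The equational theory of $\QRA$ reduces in polynomial time to the one-variable theory of each of them. Restricting the language can help, since positive equations have counterexamples of linear size.

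Our lower bound depends on the large supply of finite quotients of a boolean group. The undecidability theorem of \cite{AGN} needs no such assumption on its groups. We do not know whether Theorem~\ref{thm:main} remains true when the algebras $\Cm(\Z^k)$ are replaced by the complex algebra of an arbitrary infinite group. The additive group of the reals, which underlies metric temporal reasoning and has no non-trivial finite quotient, would be the first case to try.

\end{document}
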